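# Counting Negative Weights in Max Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) with max aggregation can be described by Datalog programs with negation. For the usual activation and classification functions, negation is unnecessary if no weight is negative. We ask how many negative weights a given transformation needs. We show that the answer is exactly the number of negated atoms that it needs in a stratified Datalog program, even if the program may be recursive and use predicates of any arity. For each fixed $k$, deciding whether a GNN can be rewritten with $k$ negative weights is PSPACE-complete, and the rewriting can be computed in exponential time. An exponential cost is unavoidable, already when passing from $k+1$ negative weights to $k$.

## 1 Introduction

A GNN applied to a knowledge graph transforms one set of facts into another. Describing this transformation by rules allows its predictions to be explained and verified, so it matters which features of the network force which features of the rules.

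Tena Cucala et al. (2022; 2023) showed that monotonic max GNNs, whose weights are nonnegative, can be described by Datalog programs without negation. Tena Cucala and Cuenca Grau (2024) admitted arbitrary weights and obtained programs with negation-as-failure. They call their translation "pay-as-you-go", since all negated atoms can be deleted when the GNN is monotonic. This guarantee is lost as soon as one weight is negative, and the program then uses negation for every layer.

In this paper, we ask what each individual negative weight contributes. We prove that, for every max GNN, the following numbers coincide:

- the least number of negative weights in an equivalent max GNN with nondecreasing, nonnegative activation and threshold classification;
- the least number of negated atoms in an equivalent stratified program;
- the least nesting depth of negation in such a program; and
- the least $k$ such that the GNN's predictions are preserved under simulations with $k$ changes of direction.

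Every natural number occurs as this value. The case $k=0$ corresponds to the known results on monotonic GNNs and preservation under homomorphisms (Wałęga and Cuenca Grau 2026a).

The main technical difficulty is to compute the optimal GNN. The usual proofs of preservation theorems enumerate all trees of height $L$ up to bisimulation, where $L$ is the number of layers, and this costs a tower of exponentials. We instead reason about systems of simulation constraints, and show that systems of polynomial size suffice when $k$ is fixed. This gives a decision procedure in polynomial space and a rewriting of exponential size. We prove corresponding lower bounds for every $k$.

## 2 Preliminaries

**Graph Neural Networks** We follow Tena Cucala and Cuenca Grau (2024). A signature has unary predicates $U_1,\dots,U_\delta$, with $\delta\ge1$, and a binary predicate $E^c$ for each colour $c$ in a finite nonempty set $\mathsf{Col}$. A dataset $D$ is a finite set of facts. We view it as a graph whose vertices are its constants. Vertex $v$ has a label $\mathbf v_0\in\{0,1\}^\delta$ recording its unary facts. A max GNN $\mathcal N$ with $L$ layers computes

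$$\mathbf v_\ell=\sigma\Big(\mathbf A_\ell\mathbf v_{\ell-1}+\sum_{c\in\mathsf{Col}}\mathbf B^c_\ell\max\{\mathbf w_{\ell-1}\mid E^c(v,w)\in D\}+\mathbf b_\ell\Big)\tag{1}$$

for $1\le \ell\le L$, where $\max\emptyset$ is the null vector. Functions and comparisons apply to vectors element-wise. The output at $v$ is $\mathcal N(v)=\mathsf{cls}(\mathbf v_L)\in\{0,1\}^\delta$. Two GNNs are *equivalent* if their outputs agree on all datasets. By Lemma 2 of that paper, for each $\mathcal N$ there is a finite set $\mathcal X\subseteq\mathbb R$ containing every element of every feature vector on every input.

A *negative weight* is a negative entry of some $\mathbf A_\ell$ or $\mathbf B^c_\ell$; biases are not counted. An arbitrary $\sigma$ or $\mathsf{cls}$ could itself implement negation. We therefore count weights only in *standard* GNNs, where $\sigma$ is nondecreasing and nonnegative, and $\mathsf{cls}(x)=1$ iff $x$ is at least some threshold. A standard GNN is *rational* if its parameters and threshold are rational and $\sigma$ is either ReLU, $\max(0,x)$, or truncated ReLU, $\min(1,\max(0,x))$. Its size is the length of its binary encoding.

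**Stratified Datalog** A rule body may contain atoms, negated atoms and inequalities, and each variable of a rule must occur in a positive body atom. Programs may use constants, recursion, and auxiliary predicates of any arity. Input predicates do not occur in heads.

A *ranking* maps predicates to natural numbers so that the head of each rule has rank at least that of each positive body atom, and greater than that of each negated one. All programs are assumed to have a ranking, and are evaluated by least fixpoints in order of rank. The *negation depth* of a program is the least possible largest rank. It is at most the number of negated atom occurrences: if no rule with a head of rank $j\geq1$ uses negation, all ranks from $j$ upwards can be lowered by one.

A program with output predicates $O_1,\dots,O_\delta$ *expresses* $\mathcal N$ if, on each dataset, it derives $O_i(v)$ exactly for the vertices $v$ with $(\mathcal N(v))_i=1$.

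**Trees and Formulas** Trees are finite, with labelled vertices and with coloured edges directed away from the root. We identify a vertex with the subtree below it, and write $\mathbf t_\ell$ and $\mathcal N(t)$ for the vectors at the root of $t$. We represent $t$ by the dataset $D_t$ containing its facts and one edge from a fresh constant $*$ to the root. This edge ensures that the root occurs in $D_t$ and does not affect its vectors.

Formulas are built from $\top$, $\bot$ and the $U_i$ using $\wedge$, $\vee$, $\neg$ and $\Diamond_c$. Formula $\Diamond_c\varphi$ holds at $v$ if $\varphi$ holds at some $w$ with $E^c(v,w)$. The *negation depth* of a formula is the largest number of nested negations in it. We measure a family of formulas by its number of distinct subformulas. Neither formulas nor max GNNs distinguish a vertex from a sufficiently deep finite unravelling of it, so their equivalence can be checked on trees.

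## 3 From Negation to Nested Simulations

In this section, we identify a property shared by GNNs with $k$ negative weights and programs of negation depth $k$. It is based on the nested simulations of Groote and Vaandrager (1992), which we adapt to labelled trees and number from zero.

**Definition 1.** *For $k\ge0$ and trees $s,t$, we write $s\preceq_k t$ if:*

*(a) $\mathbf s_0\le\mathbf t_0$, with equality if $k\ge1$;*

*(b) for each colour $c$ and $c$-child $s'$ of $s$, some $c$-child $t'$ of $t$ satisfies $s'\preceq_k t'$; and*

*(c) if $k\ge1$, then for each colour $c$ and $c$-child $t'$ of $t$, some $c$-child $s'$ of $s$ satisfies $t'\preceq_{k-1}s'$.*

*A max GNN $\mathcal N$ is $k$-monotonic if $s\preceq_k t$ implies $\mathcal N(s)\le\mathcal N(t)$.*

The following properties are well known for nested simulations.

**Lemma 2.** *Each $\preceq_k$ is reflexive and transitive. If $s\preceq_{k+1}t$, then $s\preceq_k t$ and $t\preceq_k s$. If $s\preceq_k t$, then each formula of negation depth at most $k$ that holds at $s$ also holds at $t$.*

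*Proof.* Reflexivity, transitivity and the inclusion of $\preceq_{k+1}$ in $\preceq_k$ follow by induction on height, for all $k$ simultaneously. Suppose $s\preceq_{k+1}t$. The root labels are equal, and condition (c) gives condition (b) for $t\preceq_k s$. Condition (b) and the inclusion give condition (c) for $t\preceq_k s$.

The last claim follows by induction on the formula. We use (a) for $U_i$, (b) for $\Diamond_c$, and $t\preceq_{k-1}s$ for negation. ∎

**Example 3.** Fix a colour $c$. Let $\alpha_0=U_1$ and $\alpha_{k+1}=\Diamond_c\neg\alpha_k$, so $\alpha_k$ has negation depth $k$. Let $a_0$ be a single unlabelled vertex, and $b_0$ a single vertex labelled $U_1$. Trees $a_{k+1}$ and $b_{k+1}$ have unlabelled roots. The former has the single $c$-child $b_k$, and the latter has $c$-children $a_k$ and $b_k$. By induction, $a_k\preceq_k b_k$, and $\alpha_k$ is false at $a_k$ and true at $b_k$.

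**Lemma 4.** *Let $\mathcal N$ be standard, and let $d_\ell$ be the number of layers among $1,\dots,\ell$ that have a negative weight. If $s\preceq_{d_\ell}t$, then $\mathbf s_\ell\le\mathbf t_\ell$, with equality if layer $\ell$ has a negative weight. In particular, $\mathcal N$ is $k$-monotonic for each $k\geq d_L$.*

*Proof.* We use induction on $\ell$, where the base case is condition (a). For $\ell\geq1$, let $d=d_{\ell-1}$. If $s\preceq_d t$, then $\mathbf s_{\ell-1}\le\mathbf t_{\ell-1}$. Moreover, each maximum in (1) is no greater at $s$ than at $t$. This follows from (b) and the induction hypothesis, or from the nonnegativity of features if $s$ has no $c$-child.

If layer $\ell$ has no negative weight, we obtain $\mathbf s_\ell\le\mathbf t_\ell$. Otherwise $d_\ell=d+1$, and $s\preceq_{d+1}t$ implies both $s\preceq_d t$ and $t\preceq_d s$. The layer then receives the same inputs at $s$ and $t$. ∎

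Programs can count and can follow edges backwards, so they need not respect $\preceq_k$. We show that they do on trees with enough copies of each subtree. The argument is a form of the existential pebble game (Kolaitis and Vardi 1995), with a change of direction at each negated atom.

**Lemma 5.** *If a program of negation depth at most $k$ expresses a max GNN $\mathcal N$, then $\mathcal N$ is $k$-monotonic.*

*Proof.* Fix a ranking with values at most $k$, and let $n\ge1$ bound the number of variables in each rule. Let $s\preceq_k t$. Recursively replace every child in both trees by $n$ copies. This affects neither $\mathcal N$ nor any relation $\preceq_j$. We call $*$ and the constants of the program *fixed*, and assume that no tree vertex is fixed.

Let $(A,B)$ be $(s,t)$ or $(t,s)$. A *$j$-map* from $A$ to $B$ is an injective partial map $h$ on vertices with the following properties:

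- its domain contains the root and is closed under parents;
- it maps the root to the root, and $c$-edges to $c$-edges; and
- $u\preceq_j h(u)$ for each $u$ in its domain.

We let $h$ be the identity on fixed constants. By Lemma 2, the inverse of a $(j+1)$-map is a $j$-map.

If the domain of a $j$-map consists of the root and fewer than $n$ paths from it, then the map can be extended to any further vertex. Indeed, we descend towards that vertex. At each new step, condition (b) provides a suitable child in $B$, and at least one of its $n$ copies is unused.

We claim that, if $Q$ has rank at most $j$, fact $Q(\bar a)$ is derived from $D_A$, and $j$-map $h$ is defined on $\bar a$, then $Q(h(\bar a))$ is derived from $D_B$. We use induction on $j$, for both choices of $(A,B)$, and then on the derivation. Input facts are preserved by the definition of $h$.

Otherwise, consider the rule instance deriving $Q(\bar a)$. Restrict $h$ to the root and the paths leading to the values of the head variables. Then extend it to a $j$-map $g$ covering the values of all variables of the rule. Map $g$ preserves the positive body atoms by the inner induction, and the inequalities by injectivity. A negated atom $\mathsf{not}\,R(\bar b)$ has rank at most $j-1$. If $R(g(\bar b))$ were derived from $D_B$, the outer induction applied to $g^{-1}$ would show that $R(\bar b)$ is derived from $D_A$, which is false. Hence the rule derives $Q(h(\bar a))$.

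The map sending the root of $s$ to the root of $t$ is a $k$-map. Applying the claim to the predicates $O_i$ yields $\mathcal N(s)\le\mathcal N(t)$. ∎

## 4 From Nested Simulations to GNNs and Rules

In this section, we prove the converses of Lemmas 4 and 5. Section 4.1 expresses a failure of $k$-monotonicity as a system of constraints. Section 4.2 shows that each such system has either a solution or a refutation made of formulas. Section 4.3 turns these formulas into a GNN and a program.

Throughout the section, we fix $k$ and a max GNN $\mathcal N$ with $L$ layers, which need not be standard.

### 4.1 Types and Patterns

A type records the information from which a vertex computes its first few feature vectors.

**Definition 6.** *A $0$-type is a vector in $\{0,1\}^\delta$. For $1\le\ell\le L$, an $\ell$-type is a tuple $\theta=(\mathbf a,(\mathbf m^c)_{c\in\mathsf{Col}})$. Here $\mathbf a\in\{0,1\}^\delta$ is its label, and each $\mathbf m^c$ is either the symbol $\mathsf{none}$ or a vector over $\mathcal X$ whose dimension is the total dimension of layers $0,\dots,\ell-1$.*

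*The $0$-type of a tree $t$ is $\mathbf t_0$. Its $\ell$-type has label $\mathbf t_0$, and $\mathbf m^c$ is the maximum of $(\mathbf u_0,\dots,\mathbf u_{\ell-1})$ over the $c$-children $u$ of $t$, or $\mathsf{none}$ if there are no such children.*

Reading $\mathsf{none}$ as the null vector, equation (1) computes from an $\ell$-type $\theta$ a vector $H(\theta)$. This equals $(\mathbf t_0,\dots,\mathbf t_\ell)$ for every tree $t$ of type $\theta$.

For $\ell\ge1$, let $\mathsf{Al}^c(\theta)$ be the set of $(\ell-1)$-types $\eta$ with $H(\eta)\le\mathbf m^c$. This set is empty if $\mathbf m^c=\mathsf{none}$. For each $c$ with $\mathbf m^c\ne\mathsf{none}$ and each position $p$, type $\theta$ has the *requirement* $(c,W)$, where

$$W=\{\eta\in\mathsf{Al}^c(\theta)\mid (H(\eta))_p=(\mathbf m^c)_p\}.$$

A $0$-type has no requirements and is its own label. For $\ell\geq1$, the definition of maximum gives the following.

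> (★) A tree has $\ell$-type $\theta$ iff it has the label of $\theta$, each of its $c$-children has its $(\ell-1)$-type in $\mathsf{Al}^c(\theta)$, and for each requirement $(c,W)$ some $c$-child has its $(\ell-1)$-type in $W$.

A counterexample to $k$-monotonicity involves two trees. Their children must satisfy constraints involving more than two trees, which motivates the next definition.

**Definition 7.** *A shape is a finite directed rooted tree of nodes. Each node $x$ has a level $\mathsf{lev}(x)\in\{0,\dots,k\}$, and the root has level $0$. The level of an edge $x\to y$ is $\mathsf{lev}(y)$, and we call $y$ a successor of $x$. An $\ell$-pattern is a shape with an $\ell$-type $\theta_x$ at each node $x$.*

*A solution assigns to each $x$ a tree $t_x$ of type $\theta_x$, so that $t_x\preceq_{\mathsf{lev}(y)}t_y$ for each edge $x\to y$.*

*A certificate assigns to each $x$ a formula $\chi_x$ of negation depth at most $\mathsf{lev}(x)$. The formula at the root must be valid, and each tree of type $\theta_x$ satisfying $\chi_x$ must satisfy $\chi_y$ for some successor $y$ of $x$.*

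No pattern has both a solution and a certificate. Indeed, if $t_x$ satisfies $\chi_x$, then it satisfies $\chi_y$ for some successor $y$, and so does $t_y$ by Lemma 2. Starting at the root, we would obtain an infinite path.

### 4.2 Solving Patterns

We reduce an $\ell$-pattern to several $(\ell-1)$-patterns. To see the idea, consider a single edge $x\to y$ of level $k\ge1$, and suppose that $t_y$ needs a child $y'$ to meet a requirement. Condition (c) then demands a child $x'$ of $t_x$, and condition (b) demands another child $y''$ of $t_y$, such that $y'\preceq_{k-1}x'\preceq_k y''$.

In general, a new child causes demands backwards along a path of the shape, and forwards from each node of that path. The next definition omits the forward demands that follow from the others by transitivity. This omission keeps the shapes small.

**Definition 8.** *Let $x$ be a node of a shape $S$. Let $x=x_0,x_1,\dots,x_m$ be the path from $x$ towards the root that ends at the first node of level $0$, and let $j_i=\mathsf{lev}(x_i)$.*

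*For each $i$, let $C_i$ be a fresh copy of the part of $S$ reachable from $x_i$ along directed edges of level at least $j_i$, with edge levels retained. Let $r_i$ be the copy of $x_i$ in $C_i$. The derived shape $S^x$ consists of $C_0,\dots,C_m$ and, for each $i<m$, an edge $r_i\to r_{i+1}$ of level $j_i-1$. Its root is $r_0$, and its spine is $\{r_0,\dots,r_m\}$. We write $\pi(z)$ for the node of $S$ of which $z$ is a copy.*

*Given an $\ell$-pattern on $S$ and a requirement $(c,W)$ of $\theta_x$, a reduct is an $(\ell-1)$-pattern on $S^x$ whose root has a type in $W$ and whose other nodes $z$ have types in $\mathsf{Al}^c(\theta_{\pi(z)})$.*

We call a pattern *locally solvable* if the labels at the ends of each edge satisfy condition (a) for the level of that edge, and each requirement of each node has a reduct with a solution.

**Lemma 9.** *Each locally solvable pattern has a solution.*

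*Proof.* For each requirement of each node, choose a solution of a reduct. Let $t_y$ have the label of $\theta_y$. Its $c$-children are all trees assigned to copies of $y$ in the solutions chosen for requirements of colour $c$. Then $t_y$ has type $\theta_y$, by (★) if $\ell\geq1$ and trivially otherwise. Condition (a) holds on each edge by assumption.

Fix one chosen solution $(u_z)$, on a shape $S^x$, and an edge $y\to y'$ of $S$ of level $j$. We verify (b) and (c) for the children contributed by this solution.

For (c), let $j\ge1$ and $\pi(z)=y'$. If $z$ is not on the spine, its predecessor $w$ is a copy of $y$. Then $u_w\preceq_j u_z$, so $u_z\preceq_{j-1}u_w$. If $z=r_i$, then $j_i=j\geq1$, so $i<m$. In this case $r_{i+1}$ is a copy of $y$, and $u_z\preceq_{j-1}u_{r_{i+1}}$.

For (b), let $z\in C_i$ and $\pi(z)=y$. We show by downward induction on $i$ that $u_z\preceq_j u_w$ for some copy $w$ of $y'$. If $j\ge j_i$, which includes the case $i=m$, then $C_i$ contains such a successor $w$ of $z$.

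Otherwise, let $p>i$ be least with $j_p\le j_i$; it exists because $j_m=0$. All edges on the path in $S$ from $x_p$ through $x_i$ to $y$ have level at least $j_i\ge j_p$. Hence $y$ has a copy $z'$ in $C_p$. Furthermore, all spine edges from $r_i$ to $r_p$ have level at least $j_i-1$. Since $u_{r_i}\preceq_{j_i}u_z$, Lemma 2 gives

$$u_z\preceq_{j_i-1}u_{r_i}\preceq_{j_i-1}u_{r_p}\preceq_{j_i}u_{z'}.$$

As $j\le j_i-1$, we obtain $u_z\preceq_j u_{z'}$. The induction hypothesis for $z'$ and transitivity complete the proof. ∎

**Lemma 10.** *Each pattern that is not locally solvable has a certificate.*

*Proof.* We use induction on $\ell$. Suppose first that condition (a) fails on an edge $x\to y$. Then some literal is true in the label of $\theta_x$ and false in that of $\theta_y$, and it can be chosen positive if $\mathsf{lev}(y)=0$. Assign this literal to $y$, assign $\top$ to the proper ancestors of $y$, and assign $\bot$ to all other nodes. This is a certificate.

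Otherwise $\ell\ge1$, and some requirement $(c,W)$ of some node $x$ has no reduct with a solution. By Lemma 9 and the induction hypothesis, all its reducts have certificates.

We first merge these certificates. Extend the notion of certificate to nodes carrying sets of types, by imposing the condition of Definition 7 for every type in the set. Consider a family of patterns that differ only at a node $z$, each with a certificate. Take the conjunction of their formulas at $z$ and at its ancestors, and the disjunction at all other nodes. This is a certificate for the pattern carrying the union of their sets at $z$, as the following cases show.

- At $z$, a tree satisfies all the conjuncts, so we apply the certificate that covers its type.
- At a proper ancestor of $z$, all the certificates apply. Either one of them yields a successor off the path to $z$, or all of them yield the successor on that path.
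- At any other node, we apply a certificate whose disjunct holds.

The argument also covers the empty family. Merging at one node after another, we obtain a certificate $(\psi_z)$ on $S^x$ for the set $W$ at the root and the sets $\mathsf{Al}^c(\theta_{\pi(z)})$ elsewhere.

Let $\beta_{r_0}=\top$, and let $\beta_z=\Diamond_c\psi_z$ for $z\ne r_0$. By (★), for each node $z$ of $S^x$,

$$\text{each tree of type }\theta_{\pi(z)}\text{ satisfying }\beta_z\text{ satisfies }\beta_w\text{ for some successor }w\text{ of }z.\tag{2}$$

For a node $y$ of $S$, let $F_y$ be the disjunction of $\beta_z$ over the copies $z$ of $y$ that are not on the spine. Define

$$\chi_y=\begin{cases}\top&\text{if $y$ is $x_m$ or an ancestor of $x_m$,}\\ F_y\vee\neg\beta_{r_{i+1}}&\text{if $y=x_i$ with $i<m$,}\\ F_y&\text{otherwise.}\end{cases}$$

Copies off the spine retain their level, and $r_{i+1}$ has level $j_i-1$. Thus $\chi_y$ has negation depth at most $\mathsf{lev}(y)$. Note also that $F_y$ always implies $\chi_y$.

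Let $t$ have type $\theta_y$ and falsify $\chi_{y'}$ for every successor $y'$ of $y$. We must show that $t$ falsifies $\chi_y$. Node $y$ cannot be a proper ancestor of $x_m$. If $z$ is a copy of $y$, then each successor $w$ of $z$ off the spine is a copy of a successor of $y$, so $t$ falsifies $\beta_w$. Nodes off the spine have only such successors, so (2) implies that $t$ falsifies $F_y$.

It remains to consider $y=x_i$. Then $t$ satisfies $\beta_{r_i}$: this is trivial for $i=0$, and otherwise holds because $t$ falsifies $\chi_{x_{i-1}}$. By (2), $t$ satisfies $\beta_w$ for some successor $w$ of $r_i$, which must be on the spine. Hence $i<m$ and $t$ satisfies $\beta_{r_{i+1}}$, so $t$ falsifies $\chi_y$. ∎

Thus a pattern has a solution iff it is locally solvable, and has a certificate otherwise. We next bound the shapes that arise. Let $S_0$ consist of one edge of level $k$, and let

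$$M=2(L+1)^{k(k+1)/2}.$$

**Lemma 11.** *Each shape obtained from $S_0$ by at most $L$ derivation steps has at most $M$ nodes.*

*Proof.* Consider the subgraph of a shape $S$ formed by its edges of level at least $j$. Let $h_j(S)$ be the largest number of edges on a directed path in this subgraph, and let $n_j(S)$ be the largest number of nodes in a connected component. Note that $h_{k+1}(S)=0$.

A directed path in $S^x$ follows the spine and then stays within one $C_i$. Spine edges of level at least $j$ reverse edges of $S$ of level at least $j+1$. Therefore

$$h_j(S^x)\le h_j(S)+h_{j+1}(S).$$

By induction, $h_j\le(q+1)^{k-j}$ after $q$ steps, for each $j\le k$.

A component of the subgraph of $S^x$ either lies within one $C_i$ or meets the spine in a segment $r_p,\dots,r_{p'}$. In the latter case, $j_i\ge j+1$ for $p\le i<p'$. There are at most $h_{j+1}(S)$ such indices, and each has $|C_i|\le n_{j+1}(S)$. The part of the component in $C_{p'}$ has at most $n_j(S)$ nodes. Therefore

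$$n_j(S^x)\le n_j(S)+h_{j+1}(S)\,n_{j+1}(S).$$

Let $N_j\geq2$ be the largest value of $n_j$ within $L$ steps. Then $N_k=2$ and, for $j<k$,

$$N_j\le2+L(L+1)^{k-j-1}N_{j+1}\le(L+1)^{k-j}N_{j+1}.$$

Hence $N_0\le M$. ∎

### 4.3 Construction of the GNN and the Program

Let $K$ be the total number of types.

**Lemma 12.** *If $\mathcal N$ is $k$-monotonic, there are formulas $\varphi_1,\dots,\varphi_\delta$ of negation depth at most $k$ such that $\varphi_i$ holds exactly at the vertices $v$ with $(\mathcal N(v))_i=1$. They have $(MK)^{O(L+M)}$ distinct subformulas.*

*Proof.* The $L$-type of a tree determines its output. Let $\theta$ and $\theta'$ be $L$-types whose $i$th outputs are $1$ and $0$, respectively. By $k$-monotonicity, the pattern $\theta\to\theta'$ on $S_0$ has no solution, so it has a certificate. The formula $\chi_{\theta,\theta'}$ at its second node holds in all trees of type $\theta$ and in no tree of type $\theta'$. We take $\varphi_i=\bigvee_\theta\bigwedge_{\theta'}\chi_{\theta,\theta'}$.

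By Lemma 11, at most $M^q$ shapes arise after $q\le L$ derivation steps, and each carries at most $K^M$ patterns. We construct one certificate for each of these patterns that has no solution. The proof of Lemma 10 adds $O(M^2K^M)$ subformulas to those of the reducts' certificates, which gives the bound. ∎

These formulas may contain many negations. The next lemma shows that all negations of the same depth can share one weight, or one atom. The construction for weights is a variant of the pseudo-complements of Berkowitz (1982).

**Lemma 13.** *Given formulas $\varphi_1,\dots,\varphi_\delta$ of negation depth at most $k$, one can compute in polynomial time:*

- *a rational GNN with truncated ReLU and at most $k$ negative weights that outputs their truth values; and*
- *a nonrecursive program expressing this GNN, with unary and binary predicates and at most $k$ negated atoms.*

*Without the bound on time, the GNN can use ReLU instead.*

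*Proof.* The GNN has a Boolean feature for each subformula, and carries features forward with weight $1$. The constants $\top$ and $\bot$ use biases. Conjunction is $\sigma(x+y-1)$, disjunction is $\sigma(x+y)$, and $\Diamond_c$ is max aggregation with weight $1$.

We process the subformulas in order of negation depth. Before moving to the next depth, we negate all Boolean features $x_1,\dots,x_n$ computed so far, using three layers:

$$y=\sigma\Big(\frac1n\sum_{p}x_p\Big),\qquad z=\sigma(1-y),\qquad \bar x_i=\sigma\Big(nz+\sum_{p\ne i}x_p-(n-1)\Big).$$

Then $\bar x_i=1-x_i$, and the only negative weight is that of $y$. The last layer selects the features for the $\varphi_i$, and the threshold is $1$.

For ReLU, first rewrite each $\varphi_i$ as a disjunction of formulas without $\vee$. Distributivity and De Morgan's law achieve this without increasing negation depth. The construction above evaluates the disjuncts without truncating any value at $1$, and the last layer adds them.

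The program has a unary predicate $P_\psi$ for each subformula $\psi$, and a predicate $P_\top$ collecting all constants of the dataset. Positive rules handle the input predicates, the output predicates, $\wedge$, $\vee$ and $\Diamond_c$. For each subformula $\neg\psi$, where $\psi$ has negation depth $j$, we introduce a constant $e_\psi$ and the rules

$$P_\top(x)\to T_j(x,e_\psi),\qquad P_\psi(x)\to Q_j(x,e_\psi),\qquad \bar Q_j(x,e_\psi)\to P_{\neg\psi}(x).$$

Finally, for each such $j<k$ we add the single rule

$$T_j(x,y)\wedge\mathsf{not}\,Q_j(x,y)\to\bar Q_j(x,y).$$

Order the subformulas by negation depth and then by size. This order shows that the program is nonrecursive, and induction along it shows that $P_\psi$ holds exactly where $\psi$ does. ∎

We can now state our main result.

**Theorem 14.** *For each max GNN $\mathcal N$ and each $k\ge0$, the following are equivalent.*

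1. *$\mathcal N$ is equivalent to a rational ReLU max GNN with at most $k$ negative weights.*
2. *$\mathcal N$ is equivalent to a standard max GNN with negative weights in at most $k$ layers.*
3. *$\mathcal N$ is expressed by a nonrecursive program with unary and binary predicates and at most $k$ negated atoms.*
4. *$\mathcal N$ is expressed by a program of negation depth at most $k$.*
5. *$\mathcal N$ is $k$-monotonic.*

*Proof.* Statement 1 implies 2, and 3 implies 4. Statements 2 and 4 each imply 5, by Lemmas 4 and 5 respectively. Statement 5 implies 1 and 3 by Lemmas 12 and 13. ∎

We write $\nu(\mathcal N)$ for the least such $k$. By induction on $\ell$, $s\preceq_{\ell+1}t$ implies $\mathbf s_\ell=\mathbf t_\ell$ in every max GNN, so $\nu(\mathcal N)\le L+1$.

Every value occurs. A GNN computing $\alpha_k$ from Example 3 has $\nu\le k$, and equality holds for $k\geq1$ because $b_k\preceq_{k-1}a_k$. Each additional negative weight therefore adds expressive power that no increase in width or depth can replace.

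The theorem depends on max aggregation. Formula $\neg\alpha_1$ says that all $c$-neighbours satisfy $U_1$, and it needs two negative weights because $a_1\preceq_1b_1$. With sum aggregation one suffices: subtract the number of all $c$-neighbours from the number satisfying $U_1$.

## 5 The Cost of Removing Negative Weights

We now turn to the complexity of finding an optimal GNN. The signature is part of the input.

**Theorem 15.** *For each fixed $k$, deciding whether a rational GNN $\mathcal N$ satisfies $\nu(\mathcal N)\le k$ is PSPACE-complete. If it does, one can compute in exponential time an equivalent GNN with truncated ReLU and at most $k$ negative weights, as well as a program with at most $k$ negated atoms expressing $\mathcal N$.*

*If $k$ is part of the input, the problem is in coNEXPTIME and the construction takes doubly exponential time.*

*Proof.* All features of $\mathcal N$ are integer multiples of $1/Q$, where $Q$ is the product of the denominators of its parameters. They are also exponentially bounded in the size of $\mathcal N$. We take $\mathcal X$ to consist of all such numbers. Types then have polynomial length, and $H$ is computable in polynomial time.

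We have $\nu(\mathcal N)>k$ iff some $L$-pattern $\theta\to\theta'$ on $S_0$ has a solution, where some output is $1$ for $\theta$ and $0$ for $\theta'$. By Lemmas 9 and 10, we can decide this by testing local solvability recursively, enumerating requirements and reducts. The recursion has depth $L$, and each call stores a pattern with at most $M$ nodes. For fixed $k$, the number $M$ is polynomial, so this takes polynomial space. The constructions of Lemmas 12 and 13 take exponential time.

If $k$ is part of the input, Lemma 4 allows us to assume $k\le L$, so $M$ is exponential and the construction is doubly exponential. Guessing one reduct for each requirement gives a recursion tree of depth $L$ and exponential branching. This tree has exponential size, so $\nu(\mathcal N)>k$ is decidable in NEXPTIME.

For hardness, we use the PSPACE-hardness of satisfiability for formulas with one colour $c$ (Ladner 1977). Given such a formula $\psi$, take another colour $c'$, and use Lemma 13 to construct a GNN all of whose outputs compute

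$$\Diamond_c\psi\wedge\Diamond_{c'}\neg\alpha_k.$$

If $\psi$ is unsatisfiable, then $\nu=0$. Otherwise, let tree $u$ satisfy $\psi$. Let $s$ have an unlabelled root with $c$-child $u$ and $c'$-child $a_k$, and obtain $t$ by replacing $a_k$ with $b_k$. Then $s\preceq_k t$, and the formula holds at $s$ but not at $t$. Hence $\nu>k$. ∎

Our last result shows that an exponential increase in size can be necessary at every level. A *monotone real circuit* has gates computing arbitrary nondecreasing real functions of at most two arguments. We use the following known fact: there are $\varepsilon>0$ and monotone functions $f_n:\{0,1\}^n\to\{0,1\}$ that have Boolean circuits of polynomial size but, for large $n$, require monotone real circuits with $2^{n^\varepsilon}$ gates. It follows by applying the lower bound of Pudlák (1997) for separating cliques from colourable graphs to the function of Tardos (1988).

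**Theorem 16.** *For each $k\ge0$, there are rational GNNs $\mathcal N_n$ of size polynomial in $n$, with at most $k+1$ negative weights and with $\nu(\mathcal N_n)\le k$, such that every equivalent standard GNN with at most $k$ negative weights has $2^{n^{\Omega(1)}}$ parameters.*

*Proof.* We use colours $c_1,\dots,c_n$, and take $c=c_1$ in Example 3. Consider the property

$$f_n(\Diamond_{c_1}\alpha_k,\dots,\Diamond_{c_n}\alpha_k).$$

Take a polynomial-size circuit for $f_n$ with negations only at its inputs. It expresses the property with negation depth at most $k+1$ and polynomially many subformulas, and Lemma 13 yields $\mathcal N_n$. Writing $f_n$ as a monotone DNF instead shows that $\nu(\mathcal N_n)\le k$.

For $\mathbf x\in\{0,1\}^n$, let $t_{\mathbf x}$ have an unlabelled root with one $c_i$-child for each $i$. This child is $b_k$ if $x_i=1$, and $a_k$ otherwise. The output at $t_{\mathbf x}$ is $f_n(\mathbf x)$. Moreover, $t_{\mathbf 0}\preceq_k t_{\mathbf x}$ by Example 3 and Lemma 2.

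Let $\mathcal N'$ be an equivalent standard GNN with at most $k$ negative weights. Let $\ell^*$ be its last layer with a negative weight, or $0$ if there is none. By Lemma 4, the vector at the root of $t_{\mathbf x}$ in layer $\ell^*$ does not depend on $\mathbf x$. By the same lemma, every feature of the $c_i$-child, in every layer, is a nondecreasing function of $x_i$ alone.

After layer $\ell^*$, the computation at the root uses only these values, addition, multiplication by nonnegative constants, $\sigma$ and $\mathsf{cls}$. It is therefore a monotone real circuit for $f_n$, whose size is linear in the number of parameters of $\mathcal N'$. ∎

## 6 Related Work

Barceló et al. (2020) related GNNs to graded modal logic. Max GNNs have the expressive power of basic modal logic (Schönherr and Lutz 2025); Kuusisto and Lutz (2026) survey these connections. The closest results to ours are the translation of Tena Cucala and Cuenca Grau (2024) and the preservation theorems of Wałęga and Cuenca Grau (2026a; 2026b). The latter characterise the existential and existential-positive modal fragments, together with matching GNN architectures. Their result on homomorphisms corresponds to $k=0$ in Theorem 14, whereas we cover every $k$ and bound the cost of rewriting.

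Groote and Vaandrager (1992) introduced nested simulations and related them to nested negation. Martens and Groote (2023) minimise the negation depth of a formula distinguishing two given states; our problem concerns all pairs of accepted and rejected trees. Kolaitis (1991) used game trees to prove limitations of stratified programs. Our passage from pairs of types to larger patterns follows an idea used by Place and Zeitoun (2019) for quantifier alternation on words, and our certificates resemble the tree interpolants of program verification.

Counting negations goes back to Markov (1958), who showed that the worst-case number needed in a Boolean circuit is logarithmic in the number of inputs. Lemma 13 avoids this logarithm by using real-valued features in the GNN and constants in the program. Mikulincer and Reichman (2022) used monotone circuit lower bounds to show that forbidding all negative weights can enlarge feed-forward threshold networks exponentially. Theorem 16 shows that, for max GNNs, such a gap recurs with each negative weight.

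## 7 Conclusion

We have shown that a max GNN needs exactly as many negative weights as a stratified program for it needs negated atoms. For each fixed budget, the existence of a rewriting is PSPACE-complete and its size is exponential in the worst case.

Two quantitative questions remain open. When the budget is part of the input, our bounds leave a gap between PSPACE and coNEXPTIME, and between singly and doubly exponential size. Furthermore, our size bound uses truncated ReLU in the resulting GNN. Plain ReLU attains the same number of negative weights, but we do not know whether it can always do so within exponential size.
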